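# Unification of predictive scientists (When does an advice admit a theory of everything?)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we ask whether two predictive scientists, in the sense of Costa, can always be replaced by one. For scientists who share an advice $\beta$ and a timescale, we prove that this is possible exactly when $\beta$ is generalized high. In that case one scientist predicts every law that the advice governs; otherwise no finite team does. Then we determine how much further into the advice a scientist must read to escape this dichotomy. A bounded number of extra bits never helps, whereas for a suitable low advice every margin tending to infinity suffices. For random advice no margin helps.

*Keywords:* Algorithmic scientific inference, generalized high degrees, non-union theorem, predictive scientists, timescales.

## 1 Introduction

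### 1.1 Motivation

Costa [6] proposed a model of empirical science for a world that need not be computable. The world contains a binary sequence $\beta$, the *advice*, which is disclosed at a rate $\pi$, the *timescale*. The set $\mathcal R^\beta_\pi$ consists of the laws whose first $t$ values can be computed from the first $\pi(t)$ bits of $\beta$. A scientist receives those bits and $\pi(t)$ observations, and has to forecast $t$ observations. The sets of laws on which some scientist is eventually right form the class $PRED^\beta_\pi$.

Imagine two astronomers who receive the same bulletins. The first reads her initial observation as a programme and runs it on the bulletins. She predicts the set $\mathcal{SD}^\beta_\pi$ of self-describing laws. The second always announces that nothing will happen. He predicts the set $\mathcal{AEZ}$ of laws that are almost everywhere zero. Can a third astronomer, with the same bulletins, do the work of both?

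For the classical criteria $EX$ and $BC$ the answer is no. This is the non-union theorem of Blum and Blum [4] and Bārzdiņš [3], and it remains true when laws and scientists have unrestricted access to a common oracle. Costa reads it as an obstacle to the unification of science [6, Theorem 2.9], but does not ask whether it holds for his own classes. We shall see that the answer depends on the advice.

The closest earlier work gives the oracle to the scientist alone. Adleman and Blum [1] proved that an oracle allows $EX$-identification of all computable functions exactly when it is high. For $BC$ this criterion fails: Fortnow et al. [9] found a low oracle that suffices (see also [14]). In our problem the laws consult the oracle too, so they can simulate the scientist. Reflective oracles [8, 15] deal with such circularity by probabilistic forecasts. Here the forecasts are deterministic and must eventually be exact.

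### 1.2 Notation

By $\psi[t]$ we denote the sequence of the first $t$ values of $\psi$, and by $\phi_e$ the $e$-th partial computable function, finite objects being coded by numbers. 'Almost all' numbers means all but finitely many. A function $g$ *dominates* $f$ if $g(x)\ge f(x)$ for almost all $x$. We write $K$ for the halting set, $K_s$ for its enumeration up to stage $s$, $\oplus$ for the join and $\beta'$ for the Turing jump.

A sequence $\beta$ is *generalized high* (see [12]) if
$$(\beta\oplus K)'\le_T\beta'.$$
Every $\beta\ge_T K$ is generalized high. For $\beta\le_T K$ the condition says that $\beta$ is *high*, i.e., $K'\le_T\beta'$. If $\beta'\le_T\beta\oplus K$, then $\beta$ is not generalized high. This applies to every *low* sequence ($\beta'\le_T K$) and to a set of sequences of measure one (see [7]). *Random* means Martin-Löf random.

A *timescale* is a computable, non-decreasing, surjective function $\mathbb N\to\mathbb N$. Equivalently, it is computable and unbounded, starts at $0$ and grows by steps of $0$ or $1$. With the identity timescale every set is predictable [6, Proposition 6.3]. *The letters $\pi$ and $\rho$ therefore denote timescales other than the identity.* They satisfy $\pi(t)<t$ for almost all $t$. The advice available at time $x$ is
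$$\beta^\pi_x=\beta[\pi(x+1)].$$

### 1.3 Claims

Our main result answers the question for every advice and every timescale.

**THEOREM 1.1 (Unification)**
For all $\beta$ and $\pi$, the following are equivalent:

- (a) $PRED^\beta_\pi$ is closed under union;
- (b) $\mathcal R^\beta_\pi\in PRED^\beta_\pi$;
- (c) $\mathcal R^\beta_\pi$ is a finite union of members of $PRED^\beta_\pi$;
- (d) $\mathcal{SD}^\beta_\pi\cup\mathcal{AEZ}\in PRED^\beta_\pi$;
- (e) $\beta$ is generalized high.

Next we let the scientist read the advice at a different rate $\rho$. We call $\rho-\pi$ the *margin*.

**THEOREM 1.2 (The exact margin)**

- (a) If $\beta$ is not generalized high and $\rho-\pi$ does not tend to $+\infty$, then $\mathcal{SD}^\beta_\pi\cup\mathcal{AEZ}\notin PRED^\beta_\rho$, and $\mathcal R^\beta_\pi$ is not a finite union of members of $PRED^\beta_\rho$.
- (b) There is a low $\beta$ such that, for all $\pi$ and $\rho$, we have $\mathcal R^\beta_\pi\in PRED^\beta_\rho$ if and only if $\rho-\pi\to+\infty$.

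**THEOREM 1.3 (Random advice)**
Let $\beta$ be random and not generalized high, and let $S=\mathcal{SD}^\beta_\pi\cup\mathcal{AEZ}$.

- (a) For every $\rho$, $S\notin PRED^\beta_\rho$.
- (b) If $\rho-\pi$ does not tend to $+\infty$, then $S\notin PRED^\gamma_\rho$ for every advice $\gamma$.

Section 2 fixes the model. Section 3 constructs a universal scientist from generalized high advice, and Section 4 proves the converse. Sections 5 and 6 treat low and random advice. Section 7 applies the results to Costa's ordinal hierarchy, and Section 8 concludes.

## 2 Laws and scientists

**DEFINITION 2.1 (Laws governed by an advice, after Costa [6])**
Given $\beta$ and $\pi$, let $\Phi_e(x)=\phi_e(x,\beta^\pi_x)$. The set $\mathcal R^\beta_\pi$ consists of the total functions $\Phi_e$, and
$$\mathcal{SD}^\beta_\pi=\{\psi\in\mathcal R^\beta_\pi:\Phi_{\psi(0)}=\psi\}.$$

Note that the self-describing programme is itself required to respect the timescale.

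**DEFINITION 2.2 (Predictive scientist, Costa [6])**
A set $S$ of total functions is in $PRED^\beta_\pi$ if there is a partial computable $\mathcal M$ such that, for each $\psi\in S$ and almost all $t$,
$$\phi_{\mathcal M(\psi[\pi(t)],\,\beta[\pi(t)])}[t]=\psi[t].$$

This is the equation displayed in [6, Section 4]. It is convenient to forecast one value at a time, as in Podnieks' characterisation of $BC$ [17].

**PROPOSITION 2.3 (Next-value form)**
$S\in PRED^\beta_\pi$ if and only if there is a partial computable $P$, called a *predictor*, such that $P(\psi[x],\beta^\pi_x)=\psi(x)$ for each $\psi\in S$ and almost all $x$.

PROOF. Given $\mathcal M$, put $P(\sigma,w)=\phi_{\mathcal M(\sigma[|w|],w)}(|\sigma|)$. This works because $\pi(x+1)\le x$ for almost all $x$.

Given $P$, let $\mathcal M(\sigma,w)$ be a programme for the function $\xi$ that begins with $\sigma$ and continues by $\xi(x)=P(\xi[x],w[\pi(x+1)])$ for as long as $\pi(x+1)\le|w|$. Suppose that $P$ is right on $\psi$ from time $x_0$ on and that $\pi(t)\ge x_0$. For $\sigma=\psi[\pi(t)]$ and $w=\beta[\pi(t)]$, induction on $x<t$ gives $\xi[t]=\psi[t]$. ■

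**PROPOSITION 2.4**

- (a) Every member of $PRED^\beta_\pi$ is a subset of $\mathcal R^\beta_\pi$.
- (b) If $\pi(t)\le\rho(t)$ for almost all $t$, then $PRED^\beta_\pi\subseteq PRED^\beta_\rho$.
- (c) $\mathcal{SD}^\beta_\pi$ and $\mathcal{AEZ}$ belong to $PRED^\beta_\pi$.

PROOF. For (a), store the values of $\psi$ up to the last failure of the predictor, and iterate the predictor from there. For (b), discard the extra bits. For (c), use $P(\sigma,w)=\phi_{\sigma(0)}(|\sigma|,w)$ and $P(\sigma,w)=0$, respectively. ■

## 3 The existence of a universal scientist

Fix $\beta$ and $\pi$, and let $Tot=\{e:\Phi_e\text{ is total}\}$. With unrestricted access to $\beta$, totality would have the degree of $\beta''$. With a timescale it has the degree of $(\beta\oplus K)'$. To show this we use the familiar representation of $\Pi^0_1(K)$ classes by recursively enumerable (r.e.) trees (cf. [11]). The rest of the next proof follows Martin's characterisation of high degrees [16], of which [21] gives recent variants.

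**PROPOSITION 3.1 (Generalized highness and domination)**
The following are equivalent: (i) $\beta$ is generalized high; (ii) $Tot\le_T\beta'$; (iii) some $g\le_T\beta$ dominates every member of $\mathcal R^\beta_\pi$.

PROOF. For (i)$\Leftrightarrow$(ii) we show that $Tot\equiv_T(\beta\oplus K)'$. Since $K$ decides whether $\phi_e(x,w)$ halts, the complement of $Tot$ is r.e. in $\beta\oplus K$. Hence $Tot\le_T(\beta\oplus K)'$.

Conversely, choose a computable $h$ such that $\phi_{h(i)}(x,w)$ is the least $s\ge x$ for which the $i$-th oracle machine, on input $i$ and with the finite oracle $w\oplus K_s[|w|]$, does not halt within $|w|$ steps. A query outside the finite oracle counts as not halting.

If $i\notin(\beta\oplus K)'$ and $w$ is a prefix of $\beta$, then every large $s$ has this property. So $h(i)\in Tot$. If $i\in(\beta\oplus K)'$, choose $u$ so that the halting computation takes at most $u$ steps and makes its queries below $2u$. Take $x$ with $\pi(x+1)\ge u$ and $K_x[u]=K[u]$. For $w=\beta^\pi_x$, no $s\ge x$ has the property. So $h(i)\notin Tot$.

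(ii)$\Rightarrow$(iii). By the limit lemma, there is a $\beta$-computable function $a(e,s)\in\{0,1\}$ whose limit in $s$ is the characteristic function of $Tot$. Given $x$, search for each $e\le x$ for an $s\ge x$ such that $a(e,s)=0$ or $\Phi_e(x)$ halts within $s$ steps. All these searches end. Let $g(x)$ be the greatest value $\Phi_e(x)$ found, or $0$ if there is none. If $e\in Tot$ and $x$ is large, then $a(e,s)=1$ for all $s\ge x$, and so $g(x)\ge\Phi_e(x)$.

(iii)$\Rightarrow$(ii). The running time of a total $\Phi_e$ is itself in $\mathcal R^\beta_\pi$. Thus $e\in Tot$ if and only if there is a $c$ such that $\Phi_e(x)$ halts within $g(x)+c$ steps for all $x$. So $Tot$ is $\Sigma^0_2$ in $\beta$. It is also $\Pi^0_2$ in $\beta$, and Post's theorem gives (ii). ■

The argument for (i)$\Rightarrow$(iii) applies equally to the functions $x\mapsto\phi_e(x,\beta[\phi_j(x)])$, whose non-totality is again r.e. in $\beta\oplus K$. Hence *$\beta$ is generalized high exactly when it computes a function dominating all functions weak truth-table reducible to $\beta$.*

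We can now use identification by enumeration [10], as in [1], slowed down to fit the timescale.

**PROPOSITION 3.2 (Universal scientist)**
If $\beta$ is generalized high, then $\mathcal R^\beta_\pi\in PRED^\beta_\pi$.

PROOF. Take $a(e,s)$ as above. On input $(\psi[x],\beta^\pi_x)$, let $s(x)$ be the greatest $s\le x$ such that the computations of $a(e,s)$, for $e<s$, all halt within $x$ steps using only $\beta^\pi_x$. Then $s(x)\to\infty$. Find the least $e<s(x)$ such that $a(e,s(x))=1$ and no computation $\Phi_e(y)$ with $y<x$ halts within $x$ steps with a value other than $\psi(y)$. If there is such an $e$, predict $\Phi_e(x)$.

Let $j$ be least with $\Phi_j=\psi$. Each $e<j$ is eventually rejected, by the first test if $\Phi_e$ is not total and by the second if it is. The index $j$ eventually passes both tests. So $j$ is selected for almost all $x$. ■

## 4 The non-union theorem with advice

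In this section, $\beta$ is not generalized high and $\pi$ is fixed.

### 4.1 Choosing the time of a surprise

The classical diagonal argument searches the future for a time at which the scientist commits to a forecast, and then contradicts that forecast. A law in $\mathcal R^\beta_\pi$ cannot make this search, because later forecasts depend on advice it has not yet received. Nor can it simply wait for the present forecast, which may never come. We give the law a deadline that escapes domination, a device that goes back at least to [12].

**DEFINITION 4.1**
A sequence of sets $E_m\subseteq\mathbb N$ is *enumerable on time* if there is an r.e. relation $Q$ such that $x\in E_m\Leftrightarrow Q(m,x,\beta^\pi_x)$. It is *decidable on time* if some partial computable function, given $(m,x,\beta^\pi_x)$, always decides whether $x\in E_m$.

**PROPOSITION 4.2 (Selection)**
If the infinite sets $E_m$ are enumerable on time, then they have infinite subsets $D_m$ that are decidable on time.

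PROOF. Let $g(x)$ be the least $s$ such that, for every $m\le x$, some $y\in[x,s]$ has $Q(m,y,\beta^\pi_y)$ verified within $s$ steps. This $g$ is total and $\beta$-computable. By Proposition 3.1, some $f\in\mathcal R^\beta_\pi$ exceeds $g$ infinitely often. Replacing $f(x)$ by $\max_{y\le x}f(y)$, we may assume that $f$ is non-decreasing. Put
$$D_m=\{y:Q(m,y,\beta^\pi_y)\text{ is verified within }f(y)\text{ steps}\}.$$
These sets are decidable on time. Whenever $x\ge m$ and $f(x)>g(x)$, the set $D_m$ contains some $y\ge x$, because $f(y)\ge f(x)$. ■

**PROPOSITION 4.3 (A self-describing law with surprises)**
For each non-empty finite sequence $\sigma$, let $E_\sigma\subseteq[|\sigma|,\infty)$ be infinite, and suppose that these sets are enumerable on time. Then there are $\psi\in\mathcal{SD}^\beta_\pi$ and times $0=x_0<x_1<\cdots$ such that
$$x_j\in E_{\psi[x_{j-1}+1]}\quad\text{and}\quad\psi(x_j)=1\qquad(j\ge1),$$
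and $\psi(x)=0$ at every other $x>0$.

PROOF. Take $D_\sigma\subseteq E_\sigma$ from Proposition 4.2. Put $\psi_e(0)=e$. For $x>0$, let $y$ be the greatest number with $0<y<x$ and $\psi_e(y)=1$, or let $y=0$ if there is none. Put $\psi_e(x)=1$ if $x\in D_{\psi_e[y+1]}$, and $\psi_e(x)=0$ otherwise.

Each $\psi_e$ is total, and it has the required form because every $D_\sigma$ is infinite. Moreover, $\psi_e(x)=\theta(e,x,\beta^\pi_x)$ for a single partial computable $\theta$. Kleene's recursion theorem gives an $e$ with $\phi_e(x,w)=\theta(e,x,w)$ for all $x,w$. Take $\psi=\psi_e$. ■

### 4.2 Two theories that cannot be merged

We allow the scientist to have information that the laws lack, provided that they can infinitely often narrow it down to a bounded number of possibilities.

**DEFINITION 4.4**
The pair $(\gamma,\rho)$ *has few candidates* if there are an infinite computable set $X$, a constant $C$ and sets of strings $W_x$, for $x\in X$, such that $\gamma^\rho_x\in W_x$, $|W_x|\le C$, and $W_x$ can be enumerated uniformly from $x$ and $\beta^\pi_x$.

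A law cannot tell which candidate is the true one. But if it contradicts the forecast made with some candidate, and the scientist is nevertheless right, then that candidate is false. We use successive laws to eliminate all the candidates.

**PROPOSITION 4.5 (Non-union)**
If $(\gamma,\rho)$ has few candidates, then $\mathcal{SD}^\beta_\pi\cup\mathcal{AEZ}\notin PRED^\gamma_\rho$.

PROOF. Suppose that $P$ is a predictor for this set. By induction on $m$, we construct an infinite $X_m\subseteq X$ and, for $x\in X_m$, sets
$$F_m(x)\subseteq W_x\setminus\{\gamma^\rho_x\},\qquad|F_m(x)|=m,$$
such that one algorithm, given $x$ and $\beta^\pi_x$, decides whether $x\in X_m$ and, if so, lists $F_m(x)$. For $m=C$ this is absurd.

Start with $X_0=X$ and $F_0(x)=\emptyset$. Given $X_m$ and $F_m$, let
$$E_\sigma=\{x\in X_m:x\ge|\sigma|\text{ and }P(\sigma0^{x-|\sigma|},w)=0\text{ for some }w\in W_x\setminus F_m(x)\}.$$
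These sets are enumerable on time. As $\sigma0^\infty\in\mathcal{AEZ}$, the choice $w=\gamma^\rho_x$ shows that $E_\sigma$ contains almost all of $X_m$. Take $\psi$ and $x_1,x_2,\dots$ from Proposition 4.3.

For $x=x_j$ with $j\ge1$, a search using only $x$ and $\beta^\pi_x$ finds a string $w(x)\in W_x\setminus F_m(x)$ with $P(\psi[x],w(x))=0$. Since $\psi\in\mathcal{SD}^\beta_\pi$, there is a $j_0\ge1$ such that $P(\psi[x],\gamma^\rho_x)=1$ whenever $x=x_j$ and $j\ge j_0$. At these times $w(x)\ne\gamma^\rho_x$. We complete the induction by putting
$$X_{m+1}=\{x\ge x_{j_0}:\psi(x)=1\},\qquad F_{m+1}(x)=F_m(x)\cup\{w(x)\}.\qquad■$$

### 4.3 Teams of scientists

Smith [19] showed that no finite team $BC$-identifies all computable functions. Here is the counterpart in our setting.

**PROPOSITION 4.6 (No finite team)**
If $(\gamma,\rho)$ has few candidates, then $\mathcal R^\beta_\pi$ is not a finite union of members of $PRED^\gamma_\rho$.

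PROOF. Suppose that the predictors $P_1,\dots,P_k$ together cover $\mathcal R^\beta_\pi$. For $|\tau|\in X$, let $L(\tau)$ be the set of all defined values $P_i(\tau,w)$ with $1\le i\le k$ and $w\in W_{|\tau|}$. It has at most $kC$ elements and can be enumerated from $\tau$ and $\beta^\pi_{|\tau|}$. For each $\psi\in\mathcal R^\beta_\pi$,
$$\psi(x)\in L(\psi[x])\quad\text{for almost all }x\in X.\tag{1}$$

A *rule* is a total map $r$ from finite sequences to numbers such that $r(\tau)$ is computable from $\tau$ and $\beta^\pi_{|\tau|}$. Let $\sigma^r\in\mathcal R^\beta_\pi$ be the function that begins with $\sigma$ and continues by $\sigma^r(x)=r(\sigma^r[x])$. We claim that for each $m$ there is a rule $r$ for which all the sets
$$E_\sigma=\{x\in X:x\ge|\sigma|\text{ and }|L(\sigma^r[x])|\ge m\}$$
are infinite. For $m>kC$ this is absurd.

For $m=0$ any rule will do. Suppose that $r$ works for $m$. The sets $E_\sigma$ are enumerable on time, so we may take $D_\sigma\subseteq E_\sigma$ from Proposition 4.2. Call $\tau$ *marked* if it has a prefix $\sigma$ with $\tau=\sigma^r[|\tau|]$ and $|\tau|\in D_\sigma$. This is decidable from $\tau$ and $\beta^\pi_{|\tau|}$. If $\tau$ is marked, enumerate $m$ elements of $L(\tau)$ and let $r'(\tau)$ be the least number different from them. Otherwise let $r'(\tau)=r(\tau)$. Then $r'$ is a rule.

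Every function $\psi=\sigma_0^{r'}$ has infinitely many marked prefixes. If not, then $\psi=\sigma^r$ for a sufficiently long prefix $\sigma$ of $\psi$, and $\psi[x]$ is marked for each of the infinitely many $x\in D_\sigma$, a contradiction. By (1), for almost all marked prefixes $\psi[x]$, the value $\psi(x)$ is an $(m+1)$-st element of $L(\psi[x])$. So $r'$ works for $m+1$. ■

PROOF OF THEOREM 1.2(a). For some $c\in\mathbb N$, the computable set $X=\{x:\rho(x+1)\le\pi(x+1)+c\}$ is infinite. For $x\in X$, let $W_x$ consist of the binary strings of length $\rho(x+1)$ that are prefixes or extensions of $\beta^\pi_x$. There are at most $2^c$ of them. Thus $(\beta,\rho)$ has few candidates, and Propositions 4.5 and 4.6 apply. ■

PROOF OF THEOREM 1.1. Now let $\beta$ be arbitrary. Proposition 3.2 gives (e)$\Rightarrow$(b). Since subsets of predictable sets are predictable, Proposition 2.4 gives (b)$\Rightarrow$(a)$\Rightarrow$(d). Trivially (b)$\Rightarrow$(c). By Theorem 1.2(a) with $\rho=\pi$, each of (c) and (d) implies (e). ■

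## 5 Low advice and scientists who read ahead

A standard way of combining programmes is to run together all those that fit the data and to accept the first answer (see [5]). If a correct programme is among them, this can fail only at a time when two of them disagree for the first time. Such a time is a *stopping time* of the advice, described by a prefix-free r.e. set of strings, as in [2, 20]. We construct an advice that signals each of its own stopping times shortly after it occurs. A scientist who reads ahead sees the signal before making the forecast.

Let $V_e$ be the $e$-th r.e. set of binary strings, with its enumeration stopped just before it would cease to be prefix-free. The *$e$-th channel* is the set of positions $p$ such that $p+1$ is an odd multiple of $2^e$. The channels partition $\mathbb N$. Let $p_e(n)$ be the least position $p\ge n$ in channel $e$, so that $p_e(n)<n+2^{e+1}$.

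**DEFINITION 5.1 (Signalling advice)**
An advice $\beta$ is *signalling* if, for every $e$:

- (i) $\beta$ has at most one $1$ in channel $e$;
- (ii) for all $n$, if $\beta[n]\in V_e$, then $\beta(p_e(n))=1$.

False signals are allowed.

**PROPOSITION 5.2**
There is a low signalling advice.

PROOF. A violation of (i) or (ii) is an r.e. event depending on finitely many bits. So the signalling sequences form a $\Pi^0_1$ class.

To see that it is not empty, define $\beta$ by recursion on positions. For $p$ in channel $e$, put $\beta(p)=1$ exactly when some $n\le p$ satisfies $\beta[n]\in V_e$ and $p_e(n)=p$. This refers only to earlier bits, and it ensures (ii). Condition (i) holds because at most one prefix of $\beta$ lies in $V_e$.

By the low basis theorem [13], every non-empty $\Pi^0_1$ class of binary sequences has a low member. ■

**PROPOSITION 5.3**
If $\beta$ is signalling and $\rho-\pi\to+\infty$, then $\mathcal R^\beta_\pi\in PRED^\beta_\rho$.

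PROOF. For indices $i$ and $j$, consider the strings $u$ with the following property: for some $x$ with $|u|=\pi(x+1)$, the values $\phi_i(y,u[\pi(y+1)])$ and $\phi_j(y,u[\pi(y+1)])$ are defined for all $y\le x$, agree for $y<x$ and differ for $y=x$.

This set is r.e. uniformly in $i$ and $j$. It is prefix-free, because along any advice the time of first disagreement is unique. Hence it equals $V_{c(i,j)}$ for a computable function $c$.

Say that $(i,j)$ is *cleared* at time $x$ if the position $p=p_{c(i,j)}(\pi(x+1))$ satisfies $p<\rho(x+1)$ and $\beta(p)=0$. This is decidable from $i,j,x$ and $\beta^\rho_x$. Each pair is cleared at almost all times: the first condition eventually holds because the margin tends to infinity, and the second by (i). By (ii), if $(i,j)$ is cleared at time $x$, then $\beta^\pi_x\notin V_{c(i,j)}$.

```
Function P(σ : DATA; w : {0,1}*) : N;
Var x, k, i : N;
Begin
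  x := |σ|;
  k := greatest number ≤ x such that all pairs of
       indices below it are cleared at time x;
  Search in parallel for i < k such that Φ_i is
       defined on 0, ..., x and Φ_i[x] = σ;
  Return Φ_i(x)
End
```

FIGURE 1. The predictor that reads ahead. All advice bits are taken from $w$.

Consider the predictor of Figure 1, and let $\psi=\Phi_j$ be total. For almost all $x$, we have $\pi(x+1)\le\rho(x+1)$ and $j<k$. The search then ends, since $j$ qualifies. If the index $i$ it finds had $\Phi_i(x)\ne\psi(x)$, then $\beta^\pi_x$ would belong to $V_{c(i,j)}$, although $(i,j)$ is cleared. So the forecast is right. ■

PROOF OF THEOREM 1.2(b). Take a low signalling advice. Proposition 5.3 gives one direction. A low sequence is not generalized high, so Theorem 1.2(a) gives the other. ■

## 6 Random advice

We use two standard facts (see [7]). First, by definition, a random sequence does not lie in the intersection of uniformly r.e. open sets whose measures tend effectively to $0$. Second, let $\nu:\{0,1\}^*\to[0,1]$ be lower semicomputable with $\nu(u)\ge\nu(u0)+\nu(u1)$. If $\beta$ is random, then $\nu(\beta[n])\le b\,2^{-n}$ for some constant $b$ and all $n$ (Levin and Schnorr).

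PROOF OF THEOREM 1.3(a). Replacing $\rho$ by $\max(\pi,\rho)$, we may assume that $\rho\ge\pi$. Suppose that $P$ is a predictor for $S$. For a sequence $\tau$ of length $x$ and a binary string $u$ of length $\pi(x+1)$, let
$$A(\tau,u)=\{w\in\{0,1\}^{\rho(x+1)}:w\text{ extends }u\text{ and }P(\tau,w)=0\}.$$
These sets are uniformly r.e. The *weight* of a set of such extensions is its proportion among all extensions of $u$ of length $\rho(x+1)$. For non-empty $\sigma$, put
$$E_\sigma=\{x\ge|\sigma|:A(\sigma0^{x-|\sigma|},\beta^\pi_x)\text{ has weight greater than }1-2^{-|\sigma|}\}.$$
These sets are enumerable on time.

We first show that each $E_\sigma$ is infinite. Suppose not, and let $q=1-2^{-|\sigma|}$. Choose $y_0\ge|\sigma|$ beyond all members of $E_\sigma$ and all failures of $P$ on $\sigma0^\infty$. Continue with a computable sequence $y_0<y_1<\cdots$ satisfying $\pi(y_{i+1}+1)\ge\rho(y_i+1)$. Let $A^*(\tau,u)$ be obtained by stopping the enumeration of $A(\tau,u)$ just before its weight would exceed $q$. The sets
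$$U_n=\{Z\in\{0,1\}^\omega:Z^\rho_{y_i}\in A^*(\sigma0^{y_i-|\sigma|},Z^\pi_{y_i})\text{ for all }i<n\}$$
are uniformly r.e. and open, and they all contain $\beta$. Given $Z^\pi_{y_i}$, the conditions before the $i$-th are determined and the $i$-th has probability at most $q$. So $U_n$ has measure at most $q^n$, contrary to randomness.

Now take $\psi=\Phi_e$ and $x_1,x_2,\dots$ from Proposition 4.3. For $j\ge1$, define an open set $G_j$ as follows. On oracle $Z$, compute $\phi_e(x,Z^\pi_x)$ successively for $x=0,1,\dots$, until the value $1$ has appeared at $j$ positive arguments. Let $x$ be the last argument and $\tau$ the sequence of the preceding $x$ values. Enumerate $A(\tau,Z^\pi_x)$ until its weight exceeds $1-2^{-j}$. If all this terminates and $Z^\rho_x$ has not been enumerated, put $Z$ into $G_j$.

The sets $G_j$ are uniformly r.e. The strings $Z^\pi_x$ at which the first phase stops form a prefix-free set, and above each of them $G_j$ has relative measure at most $2^{-j}$. So $G_j$ has measure at most $2^{-j}$.

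For $Z=\beta$ the first phase stops at $x_j$, with $\tau=\psi[x_j]$. The second phase terminates too, because $x_j\in E_\sigma$ for the sequence $\sigma=\psi[x_{j-1}+1]$, whose length is at least $j$. For almost all $j$ we have $P(\psi[x_j],\beta^\rho_{x_j})=1$, so that $\beta^\rho_{x_j}$ is never enumerated. Thus $\beta\in G_j$ for almost all $j$, again contrary to randomness. ■

For the second part we use a counting argument familiar from computable Lipschitz reducibility (see [7]).

PROOF OF THEOREM 1.3(b). Suppose that $S\in PRED^\gamma_\rho$. By the recursion theorem, there is a $\psi\in\mathcal{SD}^\beta_\pi$ such that $\psi(x)$ is the code of $\beta^\pi_x$ for all $x\ge1$. By Proposition 2.4(a), there is an $i$ with $\psi(x)=\phi_i(x,\gamma^\rho_x)$ for all $x$.

Let $\Gamma$ be the machine that, on oracle $Z$, computes the strings coded by $\phi_i(x,Z^\rho_x)$ successively for $x=1,2,\dots$, and outputs them as long as each extends the preceding one. Let $\nu(u)$ be the measure of the set of oracles on which $\Gamma$ outputs an extension of $u$. The second fact above applies, so $\nu(\beta[n])\le b\,2^{-n}$ for some $b$ and all $n$.

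Choose $c$ such that $X=\{x\ge1:\rho(x+1)\le\pi(x+1)+c\}$ is infinite. For $x\in X$, let $W_x$ consist of the strings $w$ of length $\rho(x+1)$ such that $\Gamma$, using only $w$, outputs an extension of $\beta^\pi_x$. This set can be enumerated from $x$ and $\beta^\pi_x$, and it contains $\gamma^\rho_x$. Moreover,
$$|W_x|\,2^{-\rho(x+1)}\le\nu(\beta^\pi_x)\le b\,2^{-\pi(x+1)},$$
so $|W_x|\le b\,2^c$. Thus $(\gamma,\rho)$ has few candidates, contrary to Proposition 4.5. ■

## 7 Unification in the hierarchy of predictive scientists

We recall the families of timescales of [6]. The family $\log^{(0)}$ contains all timescales, including the identity. The family $\log^{(\alpha+1)}$ contains the timescales that are $O(\log\theta)$ for some $\theta\in\log^{(\alpha)}$. At limit ordinals one takes the intersection. Then
$$PRED_\pi=\bigcup_\beta PRED^\beta_\pi,\qquad PRED^\beta_\alpha=\bigcup_{\pi\in\log^{(\alpha)}}PRED^\beta_\pi,\qquad PRED_\alpha=\bigcup_\beta PRED^\beta_\alpha.$$
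For $\alpha\ge1$, every member of $\log^{(\alpha)}$ is $O(\log t)$.

**PROPOSITION 7.1**
If $\alpha\ge1$ and $\pi_1,\pi_2\in\log^{(\alpha)}$, then some $\rho\in\log^{(\alpha)}$ satisfies $\rho(t)\ge3\max(\pi_1(t),\pi_2(t))$ for almost all $t$.

PROOF. We first show, by induction on $\alpha\ge0$, that if $\pi_1,\pi_2\in\log^{(\alpha)}$, then every timescale that is $O(\pi_1(2t)+\pi_2(2t))$ belongs to $\log^{(\alpha)}$. The zero and limit cases are immediate. At a successor, let $\pi_i=O(\log\theta_i)$ with $\theta_1,\theta_2$ in the preceding family. The timescale $\theta(t)=\lfloor(\theta_1(2t)+\theta_2(2t))/4\rfloor$ belongs to that family by the induction hypothesis, and $\pi_i(2t)=O(\log\theta(t))$, as required.

Now let $\pi=\max(\pi_1,\pi_2)$ and $h(t)=\max_{u\ge0}(3\pi(t+u)-u)$. Choose $u_0$ with $3\pi(2u)<u$ for all $u\ge u_0$. The terms with $u\ge\max(t,u_0)$ are negative. Hence $h$ is computable and $3\pi(t)\le h(t)\le3\pi(2t)$ for $t\ge u_0$. Also $h(t)\le h(t+1)\le h(t)+1$. So $\rho(t)=\min(t,h(t))$ is a timescale that equals $h$ almost everywhere, and it belongs to $\log^{(\alpha)}$. ■

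**PROPOSITION 7.2 (Closure of Costa's classes)**
Let $\alpha\ge1$ be an ordinal with $\log^{(\alpha)}\ne\emptyset$.

- (a) $PRED_\pi$ is not closed under union, for any $\pi$.
- (b) $PRED_\alpha$ is closed under union.
- (c) $PRED^\beta_\alpha$ is closed under union if $\beta$ is generalized high or signalling.
- (d) For random $\beta$, the class $PRED^\beta_\alpha$ is closed under union if and only if $\beta$ is generalized high.

PROOF. (a) Almost every $\beta$ is random and not generalized high. Apply Theorem 1.3(b) with $\rho=\pi$, together with Proposition 2.4(c).

(b) Let $S_i\in PRED^{\beta_i}_{\pi_i}$ with $\pi_i\in\log^{(\alpha)}$, for $i=1,2$. Take $\rho$ from Proposition 7.1, and let $\gamma$ interleave the bits of $\beta_1$, $\beta_2$ and $K$. By Proposition 2.4(a), $S_1\cup S_2\subseteq\mathcal R^\gamma_\rho$. Since $\gamma\ge_T K$, Proposition 3.2 applies.

(c) With $\beta_1=\beta_2=\beta$, the same $\rho$ and $\pi=\max(\pi_1,\pi_2)$, we have $S_1\cup S_2\subseteq\mathcal R^\beta_\pi$ and $\rho-\pi\to+\infty$. Apply Propositions 3.2 and 2.4(b), or Proposition 5.3.

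(d) One direction is (c). For the other, apply Theorem 1.3(a) to any $\pi\in\log^{(\alpha)}$. ■

## 8 Conclusions

### 8.1 Unification depends on the advice

When laws and scientists receive the same advice at the same rate, there are only two possibilities. Either one theory predicts every law, or no finite collection of theories does. Which of them holds depends only on the Turing degree of the advice, and the two astronomers of Section 1.1 already decide it. The halting set and Chaitin's $\Omega$ admit a theory of everything. Almost every advice does not.

Richer advice can even destroy unification, since it also gives rise to more laws. The Posner–Robinson theorem [18], relativised, says that if $K\not\le_T A$, then some $\beta\ge_T A$ satisfies $\beta'\equiv_T\beta\oplus K$. Take for $A$ a high r.e. set that does not compute $K$. By Theorem 1.1, $PRED^A_\pi$ is closed under union and $PRED^\beta_\pi$ is not.

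### 8.2 Future work

We have not characterised all the sequences $\beta$ for which $PRED^\beta_\alpha$ is closed under union. Proposition 7.2 settles the random case and shows that, in general, generalized highness is sufficient but not necessary. It would be interesting to know whether every other example must signal its own stopping times in some weak sense.

## References

[1] L. M. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, **56**, 891–900, 1991.

[2] M. Andreev, G. Posobin, and A. Shen. Plain stopping time and conditional complexities revisited. arXiv:1708.08100, 2017.

[3] J. Bārzdiņš. Two theorems on the limiting synthesis of functions. In *Theory of Algorithms and Programs*, vol. I, pp. 82–88. Latvian State University, 1974.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, **28**, 125–155, 1975.

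[5] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, **25**, 193–220, 1983.

[6] J. F. Costa. Incomputability at the foundations of physics (A study in the philosophy of science). *Journal of Logic and Computation*, **23**, 2013.

[7] R. G. Downey and D. R. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[8] B. Fallenstein, J. Taylor, and P. F. Christiano. Reflective oracles: a foundation for game theory in artificial intelligence. In *Logic, Rationality, and Interaction (LORI 2015)*. Springer, 2015.

[9] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, and F. Stephan. Extremes in the degrees of inferability. *Annals of Pure and Applied Logic*, **66**, 231–276, 1994.

[10] E. M. Gold. Language identification in the limit. *Information and Control*, **10**, 447–474, 1967.

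[11] C. G. Jockusch, A. Lewis, and J. B. Remmel. $\Pi^0_1$-classes and Rado's selection principle. *Journal of Symbolic Logic*, **56**, 684–693, 1991.

[12] C. G. Jockusch and D. B. Posner. Double jumps of minimal degrees. *Journal of Symbolic Logic*, **43**, 715–724, 1978.

[13] C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, **173**, 33–56, 1972.

[14] M. Kummer and F. Stephan. On the structure of degrees of inferability. *Journal of Computer and System Sciences*, **52**, 214–238, 1996.

[15] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

[16] D. A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, **12**, 295–310, 1966.

[17] K. Podnieks. Comparing various concepts of function prediction, Part 1. In *Theory of Algorithms and Programs*, vol. I, pp. 68–81. Latvian State University, 1974.

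[18] D. B. Posner and R. W. Robinson. Degrees joining to $\mathbf 0'$. *Journal of Symbolic Logic*, **46**, 714–722, 1981.

[19] C. H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, **29**, 1144–1165, 1982.

[20] V. Vovk and D. Pavlovic. Universal probability-free prediction. *Annals of Mathematics and Artificial Intelligence*, **81**, 47–70, 2017.

[21] X. Zhao. Some variants of function domination. arXiv:2611.01420, 2026.
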